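\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\mathcal{W}}

\title{A One-Vector Proof of the Control Energy\\
  Bound for Diagonalizable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note concerns the energy needed to steer a discrete-time linear
  network from $m$ of its nodes. Suppose that the network matrix is
  diagonalizable, with eigenvector matrix $V$, and has $n_\mu\ge1$
  eigenvalues of modulus at most $\mu<1$. Pasqualetti, Zampieri, and
  Bullo proved that, for every horizon, the smallest eigenvalue of the
  controllability Gramian is at most
  $\cond^2(V)\,\mu^{2(\lceil n_\mu/m\rceil-1)}/(1-\mu^2)$. We prove
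  this bound in a few lines, with the same hypotheses and constant, by
  evaluating the Gramian at one vector. The proof (i) keeps the
  dimension count and the geometric series of the original argument,
  (ii) needs no auxiliary Gramian and no eigenvalue perturbation
  theorem, and (iii) identifies target states that are expensive for
  all horizons at once.
\end{abstract}

\section{Introduction}
A large network can often be steered to any state from a handful of its
nodes. The inputs that do so, however, may be far too large to apply.
It is therefore useful to know how the required energy depends on the
number of nodes that receive an input.

For linear networks with a diagonalizable matrix, the main theorem of
Pasqualetti, Zampieri, and Bullo \cite[Theorem 3.1]{PZB} gives a
limitation that holds wherever the control nodes are placed. Up to the
conditioning of the eigenvectors, the worst-case energy is at least
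exponential in the number of uniformly damped modes per control node.
The lower bounds on the number of control nodes in \cite{PZB} derive
from this theorem, and it has since been applied to the cost of optimal
feedback \cite{SR}. Our purpose is to give it a simpler proof.

\noindent
\textbf{Related work} The proof in \cite{PZB} rewrites the
controllability Gramian in modal coordinates and extracts the block of
the damped modes. A dimension count shows that the first terms of this
block add up to a singular matrix. The remaining terms are treated as a
perturbation, by means of the Bauer--Fike theorem and a geometric
series. Olshevsky \cite{O} develops this scheme for other regions of
the complex plane and restricted horizons, using polynomial
approximation and the distance to matrices of lower rank.

The argument closest to ours is that of Bof, Baggio, and Zampieri
\cite[Theorem 1]{BBZ}. They prove a different bound, for nonnegative,
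irreducible, marginally stable matrices $A$ with $AA^\T$ primitive.
They work in the original coordinates, and they use a vector orthogonal
to the Perron eigenvector and to the first columns of the
controllability matrix. That vector serves to show that a constrained
minimum for a truncated Gramian is zero, and a perturbation inequality
then leads to the full Gramian. Our vector is chosen in the same way,
with all eigenvectors of the modes larger than $\mu$ in place of the
Perron eigenvector.

Rank counts of this kind are older in numerical linear algebra, where
they bound ratios of singular values for solutions of Lyapunov and
Sylvester equations. See Penzl \cite{P}, Mullhaupt and Riedel
\cite[Section VII]{MR}, and the later general treatment by Beckermann
and Townsend \cite{BT}.

\noindent
\textbf{Paper contributions} Our contribution is a proof of
\cite[Theorem 3.1]{PZB} at full strength (Theorem \ref{thm:main}). The
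bound, the dimension count, and the geometric series are due to
\cite{PZB}, and the choice of vector is anticipated in \cite{BBZ}. What
we add is the observation that evaluating the original Gramian at this
vector already gives the stated constant, so that every comparison
between eigenvalues of different matrices can be dropped (Remark
\ref{rem:compare}). We know of no shorter proof.

We also record three by-products. First, under the same hypotheses, the
proof yields subspaces of expensive targets that do not depend on the
horizon (Corollary \ref{cor:targets}). Second, a directed ring shows
that the exponent cannot be increased (Example \ref{ex:ring}). Third,
diagonalizability can be replaced by a decay estimate on a subspace
(Remark \ref{rem:nondiag}). The decoupled control strategy in
\cite[Section IV]{PZB} is independent of the bound, and we do not
discuss it.

\noindent
\textbf{Notation} The symbols $^\T$ and $^*$ stand for the transpose
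and the conjugate transpose. We write $\|\cdot\|$ for the Euclidean
norm of a row or column vector and for the induced matrix norm, and we
set $\cond(V):=\|V\|\,\|V^{-1}\|$. The smallest eigenvalue of a
Hermitian matrix $M$ is $\lambda_{\min}(M)$. A row vector $w$
\emph{annihilates} a column vector $v$ if $wv=0$. We use the convention
$0^0=1$.

\section{Network Model and Controllability Gramian}
Let $A\in\mathbb{R}^{n\times n}$ be the weighted adjacency matrix of a
network with nodes $1,\dots,n$. Let $\mathcal K=\{k_1,\dots,k_m\}$ be a
set of $m\ge1$ control nodes, and let
$B:=[\,e_{k_1}\ \cdots\ e_{k_m}]$ collect the corresponding canonical
vectors, so that $\|B\|=1$. The state obeys
\begin{align*}
  x(t+1)=Ax(t)+Bu(t),\qquad x(0)=0 .
\end{align*}
For a horizon $T\ge1$, the energy of the input and the controllability
Gramian are
\begin{align*}
  \mathrm E(u,T)&:=\sum_{\tau=0}^{T-1}\|u(\tau)\|^2,\\
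  \W_T&:=\sum_{\tau=0}^{T-1}A^\tau BB^\T(A^\T)^\tau .
\end{align*}
If $\W_T$ is invertible, the most expensive target of unit norm costs
$1/\lambda_{\min}(\W_T)$; otherwise some target cannot be reached at
time $T$ \cite{K}. This fact motivates the bound but is not used to
prove it. All we need is that every unit row vector
$w\in\mathbb{C}^{1\times n}$ satisfies
\begin{align}\label{eq:rayleigh}
  \lambda_{\min}(\W_T)\le w\W_Tw^*
  =\sum_{\tau=0}^{T-1}\|wA^\tau B\|^2 .
\end{align}

\section{The Energy Bound and Its Proof}
In this section we state and prove the bound, and we then examine what
the proof gives. The matrix $A$ may be unstable, its eigenvalues may be
complex, and the network need not be controllable.

\begin{theorem}{\bf\emph{(Energy bound for diagonalizable networks
      \cite[Theorem 3.1]{PZB})}}\label{thm:main}
  Let $A=VDV^{-1}$, with $V,D\in\mathbb{C}^{n\times n}$ and $D$
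  diagonal. Let $0\le\mu<1$, let $n_\mu$ be the number of indices $i$
  with $|D_{ii}|\le\mu$, and assume that $n_\mu\ge1$. For every set of
  $m\ge1$ control nodes and every $T\ge1$,
  \begin{align}\label{eq:main}
    \lambda_{\min}(\W_T)\le\cond^2(V)\,\frac{\mu^{2q}}{1-\mu^2},
    \quad q:=\Big\lceil\frac{n_\mu}{m}\Big\rceil-1 .
  \end{align}
\end{theorem}
\begin{IEEEproof}
  Take the $n-n_\mu$ columns $Ve_i$ with $|D_{ii}|>\mu$, and the $qm$
  columns of the matrices $A^\tau B$ with $0\le\tau<q$. Since
  $qm<n_\mu$, these are fewer than $n$ vectors, so some unit row vector
  $w\in\mathbb{C}^{1\times n}$ annihilates them all. The $i$-th entry
  of $wV$ is zero whenever $|D_{ii}|>\mu$. Hence, for all $\tau\ge0$,
  \begin{align}\label{eq:decay}
    \|wA^\tau B\|=\|(wV)D^\tau V^{-1}B\|
    \le\|V\|\,\mu^\tau\,\|V^{-1}\| .
  \end{align}
  The left side is zero for $\tau<q$, so \eqref{eq:rayleigh} gives
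  \begin{align*}
    \lambda_{\min}(\W_T)\le\cond^2(V)\sum_{\tau=q}^{\infty}\mu^{2\tau},
  \end{align*}
  which is \eqref{eq:main}.
\end{IEEEproof}

The assumption $n_\mu\ge1$ says that $\mu$ is at least the smallest
modulus of an eigenvalue of $A$, so the range of $\mu$ is the one in
\cite{PZB}. We count eigenvalues with multiplicity. Counting only
distinct eigenvalues can only decrease $q$, so that version of the
bound follows as well.

The proof can be read in terms of the scalar quantity
\begin{align}\label{eq:response}
  wx(T)=\sum_{\tau=0}^{T-1}wA^\tau B\,u(T-1-\tau).
\end{align}
The last $q$ inputs have too few degrees of freedom to affect every
combination of the damped modes, and $wx(T)$ is a combination that they
miss. Every earlier input has been damped for at least $q$ steps.

\begin{remark}{\bf\emph{(Comparison with earlier proofs)}}
  \label{rem:compare}
  The proof in \cite{PZB} introduces three further Gramians: the modal
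  Gramian, its damped block, and a truncation of that block. It links
  their smallest eigenvalues to $\lambda_{\min}(\W_T)$ through (i) an
  inequality for congruent matrices, (ii) an inequality for principal
  submatrices, and (iii) the Bauer--Fike theorem. The arguments in
  \cite{O} retain (i) or (ii), and replace (iii) by low-rank
  approximation. The argument in \cite{BBZ} avoids (i), and uses
  versions of (ii) and (iii) on a hyperplane.

  The proof above contains none of these matrices, and it neither
  cites nor reproves any of the three inequalities. Selecting the
  damped modes and removing the first $q$ terms are both homogeneous
  linear conditions on $w$, and so they can be imposed in a single
  step. \hfill$\square$
\end{remark}

The conditions on $w$ do not involve $T$. This leads to a description
of targets that remain expensive however much time is allowed.

\begin{corollary}{\bf\emph{(Expensive targets for all horizons)}}
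  \label{cor:targets}
  Under the hypotheses of Theorem \ref{thm:main}, fix the control nodes
  and an integer $p\ge0$ with $pm<n_\mu$. There is a subspace
  $\mathcal H\subseteq\mathbb{R}^n$ of dimension at least $n_\mu-pm$
  with the following property. For every $T\ge1$, every input that
  steers the origin to a unit vector $x(T)\in\mathcal H$ satisfies
  \begin{align*}
    \cond^2(V)\,\mu^{2p}\,\mathrm E(u,T)\ge1-\mu^2 .
  \end{align*}
\end{corollary}
\begin{IEEEproof}
  Let $\mathcal U\subseteq\mathbb{C}^n$ be spanned by the eigenspaces
  of $A$ with eigenvalues of modulus greater than $\mu$ and by the
  columns of $A^\tau B$ with $0\le\tau<p$. Its dimension is at most
  $n-n_\mu+pm$. Since $A$ and $B$ are real, $\mathcal U$ is closed
  under conjugation, and so it has a real basis. Let $\mathcal H$ be
  the orthogonal complement of this basis in $\mathbb{R}^n$.

  If $x(T)\in\mathcal H$ is a unit vector, then $w:=x(T)^\T$
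  annihilates $\mathcal U$. Thus \eqref{eq:decay} holds, and
  $wA^\tau B=0$ for $\tau<p$. The Cauchy--Schwarz inequality applied to
  \eqref{eq:response} yields
  \begin{align*}
    1=|wx(T)|^2\le\cond^2(V)\,\frac{\mu^{2p}}{1-\mu^2}\,
    \mathrm E(u,T),
  \end{align*}
  as claimed.
\end{IEEEproof}

\begin{example}{\bf\emph{(Sharpness of the exponent)}}\label{ex:ring}
  Let $0<\mu<1$ and $1\le m\le n$. Consider the directed ring
  $Ae_i=\mu e_{i+1}$, with indices modulo $n$. The matrix $A$ is normal
  and all its eigenvalues have modulus $\mu$, so $n_\mu=n$ and we may
  take $\cond(V)=1$. Place the control nodes so that consecutive ones
  are at most $\lceil n/m\rceil=q+1$ steps apart. The Gramian
  \begin{align*}
    \W_T=\sum_{\tau=0}^{T-1}\mu^{2\tau}
    \sum_{k\in\mathcal K}e_{k+\tau}e_{k+\tau}^\T
  \end{align*}
  is diagonal, and every node equals $k+\tau$ for some
  $k\in\mathcal K$ and $0\le\tau\le q$. Hence
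  $\lambda_{\min}(\W_T)\ge\mu^{2q}$ for all $T>q$. For these networks
  and horizons, the bound \eqref{eq:main} exceeds the true value by a
  factor of at most $1/(1-\mu^2)$. \hfill$\square$
\end{example}

\begin{remark}{\bf\emph{(Networks that are not diagonalizable)}}
  \label{rem:nondiag}
  The eigenvectors serve only to obtain \eqref{eq:decay}. Let $A$ be
  any real square matrix. Suppose that, for some $c>0$ and
  $0\le\mu<1$, a subspace $\mathcal S\subseteq\mathbb{C}^{1\times n}$
  of dimension $d\ge1$ satisfies
  \begin{align*}
    \|wA^\tau\|\le c\,\mu^\tau\|w\|
    \quad\text{for all } w\in\mathcal S,\ \tau\ge0 .
  \end{align*}
  The conditions $wA^\tau B=0$ for $0\le\tau<\lceil d/m\rceil-1$ are
  fewer than $d$ scalar equations, so they have a unit solution in
  $\mathcal S$. By \eqref{eq:rayleigh},
  \begin{align*}
    \lambda_{\min}(\W_T)\le
    c^2\,\frac{\mu^{2(\lceil d/m\rceil-1)}}{1-\mu^2}.
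  \end{align*}
  For instance, the directed line with $n\ge2$ nodes and weights $1/2$,
  controlled from its first node, is not diagonalizable. Taking $d=n$,
  $c=1$, and $\mu=1/2$ gives
  $\lambda_{\min}(\W_T)\le\frac43\,4^{1-n}$. The exact value for
  $T\ge n$ is $4^{1-n}$ \cite[Example 1]{PZB}. \hfill$\square$
\end{remark}

\section{Conclusion}
The control energy bound of \cite{PZB} for diagonalizable networks
follows from one evaluation of the Gramian, at a vector that
annihilates the modes larger than $\mu$ and the first columns of the
controllability matrix. The real vectors of this kind are targets that
are expensive for every horizon. The exponent is optimal over the class
of networks considered, so a faster rate requires further information,
such as the finer location of the eigenvalues used in \cite{O}.

\end{document}
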